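# A Doubly Exponential Lower Bound for Consistency Cuts on the Temporal Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clausen, Lusby and Ropke showed that consistency cuts make the Dantzig-Wolfe relaxation of the temporal knapsack problem exact. We show that even an approximate bound can be very expensive. For every small $\varepsilon>0$ we construct an instance with $2^{O(1/\varepsilon)}$ items, and a number $D=2^{\Omega(1/(\varepsilon\log^4(1/\varepsilon)))}$, with the following property. All cuts on fewer than $D$ variables, together with any collection of fewer than $(4/3)^D$ other consistency cuts, leave the bound above $1+\varepsilon$ times the optimum. With such cuts, branching on the original variables needs more than $2^D$ nodes to reach that accuracy. On a second family, with $n$ items, $\exp(n^{1-\delta})$ cuts leave a relative gap of $1/\mathrm{polylog}(n)$, for any fixed $\delta>0$. The results hold for every decomposition in which no block spans the middle of the time horizon. The instances have polynomially bounded profits and exponentially large weights.

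*Keywords:* Integer programming, Dantzig-Wolfe reformulation, cutting planes, integrality gap, temporal knapsack problem

## 1 Introduction

*Dantzig-Wolfe (DW) reformulation* (Dantzig and Wolfe, 1960) strengthens the relaxation of an integer program by dividing the constraints into blocks and convexifying each block. A variable that occurs in several blocks is a *linking variable*. The relaxation only asks the blocks to agree on its average value. The *consistency cuts* of Clausen et al. (2022) also ask them to agree on how often each joint assignment, or *pattern*, of the linking variables is used.

The main application is the *temporal knapsack problem* (TKP), in which every item occupies the knapsack during a time interval. Clausen et al. prove that the full family of cuts closes the gap of the chronological decomposition of Caprara et al. (2013). With their best block size, eight rounds of separation solve each of 200 benchmark instances.

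Cifuentes et al. (2025) study such constraints for blocks arranged in a tree, and give multiplicative guarantees for cuts of bounded degree on packing and covering problems. The closest earlier lower bounds are due to Angulo and Dey (2026). They show that closing the gap of a block-structured binary program can take exponentially many cuts, even if patterns may involve any subset of the linking variables.

This leaves open what a *nearly* exact bound costs for the TKP itself. The TKP is the uniform-capacity case of unsplittable flow on a path, so it has a polynomial-time approximation scheme (Grandoni et al., 2022). Lift-and-project lower bounds for a single knapsack (Karlin et al., 2011) do not apply, because every block is already convexified. A parity example (Section 2.1) shows that accuracy $\varepsilon$ needs patterns of size $\Omega(1/\varepsilon)$. We improve this to $2^{\varepsilon^{-1+o(1)}}$.

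We make three contributions, all for decompositions in which no block spans the middle of the constructed instance. 1) Accuracy $\varepsilon$ can require $2^{2^{\varepsilon^{-1+o(1)}}}$ cuts, however they are selected. With two blocks, fewer cuts do not move the bound at all, and the separation procedure of Clausen et al. needs doubly exponentially many rounds. 2) Branching on the original variables does not help: either the cuts or the nodes must be doubly exponential in number. 3) In terms of the number $n$ of items, $\exp(n^{1-\delta})$ cuts can leave a relative gap of $1/\mathrm{polylog}(n)$. This exponent is essentially best possible, since $n2^n$ cuts close the gap of a chronological decomposition.

The proof makes the two halves of the time horizon prefer two families of strings that are far apart but look alike to short patterns. The families come from the secret sharing scheme of Shamir (1979), composed recursively as in Benaloh and Leichter (1990); see Bogdanov et al. (2016) for the link between secret sharing and low-degree tests. Long patterns are removed by the substitution and random restriction argument of Alekhnovich and Razborov (see Ben-Sasson, 2009). Angulo and Dey also use random restrictions. The branching argument is an adversary strategy in the style of Pudlák and Impagliazzo (2000), and imitating capacities with heavy items is standard (see Bonsma et al., 2014). The new step is a TKP instance that enforces the recursive scheme so cheaply that the distance between the families remains a $1/\mathrm{polylog}(D)$ fraction of the total profit.

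Section 2 defines the relaxations and gives the parity example. Section 3 states and proves the lower bound and derives its consequences. Section 4 concludes.

## 2 Dantzig-Wolfe relaxations with consistency cuts

We divide time into *slots*. Item $i$ has weight $w_i$ and profit $p_i$, and is active in an interval of slots. The TKP with capacity $C$ is

$$\mathrm{OPT}=\max\Big\{\sum_i p_ix_i \;\Big|\; \sum_{i\text{ active in }\tau}w_ix_i\le C\ \text{ for every slot }\tau,\ \ x\in\{0,1\}^n\Big\}.$$

A *decomposition* partitions the slots into blocks. It is *chronological* if each block consists of consecutive slots. A *column* of a block is a 0-1 assignment to the items active in the block that satisfies the block's constraints.

The *DW relaxation* chooses a probability distribution $\mu_B$ on the columns of each block $B$. The *linking constraints* require each item $i$ to be chosen with the same probability $\bar x_i$ in all blocks that contain it. The *DW bound* is the maximum of $\sum_i p_i\bar x_i$.

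A *pattern* $q$ for blocks $B$ and $B'$ prescribes the values of some of the items that they share. Its *size* is the number of prescribed values, and its consistency cut is

$$\mu_B(\text{the column matches }q)=\mu_{B'}(\text{the column matches }q).$$

Clausen et al. separate *full* patterns, which prescribe all shared items. We allow arbitrary patterns, which only strengthens a lower bound. These are the Generalized encodings of Angulo and Dey, and they include the monomial constraints of Cifuentes et al.

We call a set of cuts or patterns **$D$-limited** if fewer than $(4/3)^D$ of its members have size at least $D$. It may contain all those of smaller size.

A *search tree* branches on an item at each internal node. The relaxation at a node uses the columns that agree with the branching decisions, and any set of consistency cuts. The tree *reaches accuracy $\varepsilon$* if every terminal node is infeasible or has a bound below $(1+\varepsilon)\mathrm{OPT}$.

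### 2.1 Example

The following instance is in the spirit of Jeroslow (1974). Let $r\ge2$ and $C=2r$, and take two slots, each forming a block. They share $r$ items of weight 1 and profit 2. Each slot has $r$ private items of weight 2 and profit 2. The second slot also has a special item of weight 1 and profit 3.

The profit of a solution is the sum of the weights packed in the two slots, plus 2 if the special item is chosen. A profit of $4r+2$ would need the number of chosen shared items to be both even and odd, so $\mathrm{OPT}\le4r+1$.

Now let the first block choose a uniformly random even subset of the shared items. Let the second choose a uniformly random odd subset and the special item. Both can fill their slot with private items. This solution has value $4r+2$ and satisfies all cuts of size less than $r$.

The resulting relative gap is only of order $1/r$, because even and odd subsets can differ in a single item. In the next section the two families differ in a constant fraction of the shared items.

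## 3 Lower bounds for consistency cuts

For integers $k,t\ge1$, define

$$\ell=\lceil\log_2(2kt)\rceil,\qquad H=(k+1)\ell,\qquad D=(t+1)^k,\qquad G=\begin{cases}\ell&\text{if }t=1,\\ t^2\ell^2&\text{if }t\ge2.\end{cases}$$

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all integers $k,t,M\ge1$, with $\varepsilon=c/(k\ell G^3)$. There is a TKP instance with $n$ items, $2^H\le n=O(M2^HG^3)$, whose slots are divided into an earlier and a later half, such that for every decomposition in which no block meets both halves:*

1. *With any $D$-limited set of cuts, the DW bound is at least $(1+2\varepsilon)\mathrm{OPT}$.*
2. *If the two halves are the only blocks, no $D$-limited set of cuts changes the DW bound.*
3. *A search tree that reaches accuracy $\varepsilon$, with a $D$-limited set of cuts at each terminal node, has more than $2^{M/16}$ terminal nodes.*

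*The profits are nonnegative integers of value $O(n^2)$, and the weights are integers with $O(n)$ bits.*

Lemmas 1–3 construct the two families of strings. Lemmas 4 and 5 show that every integer solution pays for the distance between them. Lemma 6 shows that the relaxation avoids this payment.

### 3.1 Two distant families of strings

Let $\mathbb F$ be the field with $2^\ell$ elements. Choose $\xi\in\mathbb F$ such that $1,\xi,\dots,\xi^{\ell-1}$ is a basis over $\mathbb F_2$, and write field elements as bit vectors in this basis.

Take a complete binary tree of depth $H$. For $j=0,\dots,k$, the vertices at depth $j\ell$ are the *dealers of level $j$*. Every vertex receives a polynomial $g\in\mathbb F[X]$ of degree at most $t$. The root receives a constant $s\in\{0,1\}$. The *secret* of a dealer or leaf is $\sigma=g(0)$. The vertices act as follows.

- A dealer of level $j<k$ replaces $g$ by $\sigma X^t+r_{t-1}X^{t-1}+\dots+r_0$, with freely chosen $r_i\in\mathbb F$. A dealer of level $k$ replaces $g$ by $\sigma X$.
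- Every non-leaf vertex, after any such replacement, sends $g(\xi X)$ to its first child and $g(1+\xi X)$ to its second.
- A leaf $v$ lets $y_v$ be the first bit of its secret, and outputs two freely chosen bits whose sum modulo 2 is $y_v$.

A choice of all free values is an *$s$-run*. It produces $2^{H+1}$ output bits.

The *successors* of a dealer are its $2^\ell$ descendants at distance $\ell$. If the dealer forms the polynomial $f$, then the successor reached by the steps $a_0,\dots,a_{\ell-1}\in\{0,1\}$ has secret $f(\sum_i a_i\xi^i)$. Thus the successors receive the values $f(\alpha)$, one for each $\alpha\in\mathbb F$.

**Lemma 1.** *A 0-run and a 1-run have different outputs at no fewer than $2^{H-2}$ leaves.*

*Proof.* Suppose a dealer of level $j<k$ has different secrets in the two runs. The difference of its two polynomials has degree exactly $t$, so at most $t$ successors have equal secrets. The fraction of level-$k$ dealers with different secrets is therefore at least
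$$(1-t2^{-\ell})^k\ge1-kt2^{-\ell}\ge\tfrac12.$$
If the secrets of such a dealer differ by $\Delta\neq0$, the differences $\alpha\Delta$ at its leaves run through all of $\mathbb F$. Half of them have first bit 1, and at these leaves $y_v$ differs. ∎

**Lemma 2.** *Let the dealers choose their coefficients independently and uniformly. For any set of fewer than $D$ leaves, the joint distribution of the bits $y_v$ does not depend on $s$.*

*Proof.* We prove the following by induction on $j$. For a dealer of level $k-j$, and a set $T$ of fewer than $(t+1)^j$ level-$k$ dealers in its subtree, the joint distribution of the secrets in $T$ does not depend on the dealer's secret. For $j=0$ the set $T$ is empty.

For $j\ge1$, call a successor heavy if its subtree contains at least $(t+1)^{j-1}$ members of $T$. At most $t$ successors are heavy. Their secrets are values of $f$ at no more than $t$ points. By interpolation these values are independent and uniform, whatever the leading coefficient of $f$.

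Given the secrets of all successors, the parts of $T$ in their subtrees are independent. By induction, the distribution of the part under a non-heavy successor does not depend on that successor's secret. This proves the claim.

Finally, each $y_v$ is determined by the secret of one level-$k$ dealer, so the case $j=k$ gives the lemma. ∎

**Lemma 3.** *Take any number of copies of the tree and a $D$-limited set of patterns on their output bits. There are distributions $\mu^0$ and $\mu^1$, where $\mu^s$ selects an $s$-run in every copy, that give equal probability to each pattern in the set and to each pattern of size less than $D$.*

*Proof.* Call a pattern wide if it involves at least $D$ leaves. The set contains fewer than $(4/3)^D$ wide patterns.

At each leaf, independently and uniformly, select one of the two output positions and a value for it. A pattern that involves the leaf is contradicted there with probability at least $1/4$. A wide pattern thus escapes contradiction with probability at most $(3/4)^D$. By the union bound, some selection contradicts all wide patterns in the set. Fix it.

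Define $\mu^s$ by choosing all coefficients independently and uniformly. Each leaf puts the selected value in the selected position, and $y_v$ then determines the other position.

The wide patterns in the set have probability zero under both distributions. Any pattern that is not wide depends on fewer than $D$ of the bits $y_v$. Lemma 2 and the independence of the copies give it equal probabilities. ∎

### 3.2 The instance

**Circuits.** The action of each vertex is affine over $\mathbb F_2$. We implement it by an acyclic circuit whose wires carry bits, using four kinds of gates. A gate $\gamma$ is *satisfied* when the number of its incident wires that carry 1 lies in a set $A_\gamma$.

| Gate | Incoming wires | Outgoing wires | $A_\gamma$ |
|---|---|---|---|
| source (prescribed or free) | 0 | 1 | $\{0\}$, $\{1\}$ or $\{0,1\}$ |
| sum | 2 | 1 | $\{0,2\}$ |
| copy | 1 | 2 | $\{0,3\}$ |
| sink | 1 | 0 | $\{0,1\}$ |

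Every wire leaves a gate of some vertex, called its *owner*. It ends at a gate of the owner, at a gate of a child of the owner, or as an output of a leaf. The root obtains $s$ from prescribed sources. The assignments that satisfy all gates correspond to the $s$-runs.

Each vertex maps $O(t\ell)$ bits to $O(t\ell)$ bits, so $O(t^2\ell^2)$ gates suffice. If $t=1$, the polynomial $g_1X+g_0$ is mapped to $\xi g_1X+g_0$ and $\xi g_1X+(g_0+g_1)$. Multiplication by $\xi$ is a companion matrix with $O(\ell)$ nonzero entries, so $O(\ell)$ gates suffice. In both cases the largest number of gates in a vertex is $\Gamma=O(G)$. Put $K=4\Gamma+1$.

**Slots.** The earlier half lists $M$ copies of the tree, one after another, each with $s=0$. Within a copy, list the vertices in depth-first preorder. Within a vertex, list the gates in topological order. Each gate receives a *gate slot*, followed by a *guard slot*. The slots of a leaf end with two *ports*, one for each of its output wires. The half has $m=M2^{H+1}$ ports, numbered in time order.

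The later half is the mirror image of the earlier one, except that $s=1$. Its port $j$ is the mirror image of port $j$. All definitions and arguments for this half are read with time reversed.

**Items.** Put $\Lambda=2^m$ and $C=2\Lambda K^{H+2}$. There are three kinds of items.

- Each wire has two *rails*. Both have weight $\Lambda K^{h+1}$, where $h$ is the depth of the owner. The *long rail* is active from the gate slot where the wire starts to the gate slot or port where it ends, inclusive. The *short rail* is active strictly between these slots, and we say that the wire *passes over* the slots in between.
- For $j=1,\dots,m$, *bridge* $j$ has weight $2^{j-1}$ and is active from port $j$ of the earlier half to port $j$ of the later half, inclusive. The bridges are the only items active in both halves.
- A *filler* with threshold $\theta<C/2$ has weight $C-\theta$ and is active in a single slot. The fillers are listed below.

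Given a choice of items, the *value* of a wire is 1 if its long rail is chosen, and 0 otherwise. The wire is *proper* if exactly one of its rails is chosen. The *load* of a slot is the total weight of the chosen rails and bridges active in it.

Consider a slot $\tau$ of a vertex $v$ at depth $h$. The slots of each subtree are consecutive, so only rails owned by $v$ and its ancestors are active in $\tau$. Let $a$ count the chosen active rails owned by the parent of $v$, with $a=0$ at the root. Let $b$ count those owned by $v$.

A vertex owns at most $K-1$ rails, and all bridges together weigh $\Lambda-1$. The remaining ancestors and the bridges therefore contribute less than $\Lambda K^h$ to the load. Hence

$$\nu_\tau:=\left\lfloor\frac{\text{load of }\tau}{\Lambda K^h}\right\rfloor=a+Kb\in\{0,\dots,K^2-1\}.\tag{1}$$

In particular every load is below $C/2$. A slot can hold at most one filler, and a filler fits exactly when the load is at most its threshold.

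**Profits.** Each slot awards *prices* to some rails and bridges. The profit of a rail or bridge is the sum of its prices. The *earnings* of a slot are the prices it awards to chosen items, plus the profit of its chosen filler, if any. The profit of a solution is thus the sum of the earnings of all slots.

*Gate and guard slots.* Let $\tau$ be such a slot of $v$. Let $\pi_\tau$ be the number of wires that pass over $\tau$ and are owned by $v$ or its parent. The slot has a test:

$$a+b-\pi_\tau\in A_\gamma\ \text{ in the gate slot of }\gamma,\qquad a+b=\pi_\tau\ \text{ in a guard slot.}$$

By (1), the outcome is a function $T_\tau(\nu_\tau)\in\{0,1\}$, where 1 means success.

Put $I_v=3\cdot2^{H-h}$, which is three times the number of leaves in the subtree of $v$. The slot awards $I_v$ to every active rail of the parent and $KI_v$ to every active rail of $v$. The prices of the chosen items then total $I_v\nu_\tau$. For each $\nu=0,\dots,K^2-1$, the slot has a filler with

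$$\text{threshold }(\nu+1)\Lambda K^h-1\qquad\text{and profit }I_v\big(K^2-1-\nu+T_\tau(\nu)\big).$$

This filler fits exactly when $\nu\ge\nu_\tau$. Its profit is nonnegative and nonincreasing in $\nu$. Consequently

$$\text{earnings of }\tau\le I_v\big(K^2-1+T_\tau(\nu_\tau)\big),\tag{2}$$

with equality if filler $\nu_\tau$ is chosen.

*Ports.* Port $j$ awards 1 to bridge $j$ and 1 to the long rail of the wire that ends there. This rail has weight $W=\Lambda K^{H+1}$. Let $\Theta$ be the total weight of the long rails of the wires that pass over the port. The port has one filler, with profit 2 and threshold $\Theta+W+2^{j-1}-1$. The threshold is smaller than the largest possible load, hence smaller than $C/2$. A port never earns more than 4.

Suppose that all wires passing over the port are proper. Let $x$ be the value of the wire that ends there, and let $z$ indicate whether bridge $j$ is chosen. Only bridges $1,\dots,j$ are active, so the load is $\Theta+Wx+2^{j-1}z$ plus an integer smaller than $2^{j-1}$. Since $W\ge\Lambda\geq 2^j$, the filler fits unless $x=z=1$. Therefore

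$$\text{earnings of the port}\le\begin{cases}3&\text{if }x\ne z,\\2&\text{if }x=z,\end{cases}\tag{3}$$

with equality if the filler is chosen whenever it fits.

**Size.** The *nominal* earnings of a gate or guard slot of $v$ are $I_vK^2$, and those of a port are 3. A copy of the tree comprises its slots and items in both halves, and its bridges. Let $P$ be the total nominal earnings of one copy. The numbers $I_v$ at any one depth sum to $3\cdot2^H$, so

$$P\le12\cdot2^H\big((H+1)\Gamma K^2+1\big)=O(2^Hk\ell G^3).\tag{4}$$

Each vertex contributes $O(\Gamma K^2)$ items, so $2^HK^2\le n=O(M2^HG^3)$. Every profit is at most $P=O(n^2)$, and $\log C=O(n)$.

### 3.3 Integer solutions

Fix a choice of items. In either half, call a vertex *sound* if the tests succeed in all gate and guard slots of the vertex and of its ancestors.

**Lemma 4.** *All wires owned by a sound vertex are proper, and the wire values satisfy all its gates.*

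*Proof.* We use induction over the gates in time order. Let $\gamma$ be a gate of a sound vertex $v$. By induction, the wires owned by the parent of $v$ and the wires leaving earlier gates of $v$ are proper.

In the gate slot of $\gamma$, the passing wires therefore contribute exactly $\pi_\tau$ to $a+b$. The other active rails of $v$ and its parent are the long rails of the wires incident with $\gamma$. The test thus says that $\gamma$ is satisfied.

In the following guard slot, the wires leaving $\gamma$ are the only counted wires not yet known to be proper. The test says that the number of their chosen rails equals the number of these wires. If there is one such wire, it is proper. If there are two, then $\gamma$ is a satisfied copy gate, so both long rails are chosen or neither is. Exactly two rails are chosen in total, so both wires are proper. ∎

**Lemma 5.** *Under any choice of items that satisfies the constraints of a half, that half earns at most its nominal total. Moreover, $\mathrm{OPT}\le M(P-2^{H-2})$.*

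*Proof.* Consider one copy in one half, and suppose that $L$ of its leaves are unsound. Every topmost unsound vertex $v$ fails one of its own tests, which costs $I_v$ by (2). The subtrees of these vertices contain all unsound leaves. The gate and guard slots therefore earn at least $3L$ less than their nominal total.

The two ports of an unsound leaf together earn at most 2 more than nominal. At a sound leaf, Lemma 4 and (3) show that neither port earns more than nominal. This part of the instance thus falls short by at least $L$, which proves the first claim.

Now take a feasible solution and one copy, with $L_0$ and $L_1$ unsound leaves in the two halves. The set of sound vertices is closed under taking ancestors. By Lemma 4, the values of their wires extend to a 0-run in the earlier half and to a 1-run in the later half.

By Lemma 1, at least $2^{H-2}-L_0-L_1$ leaves are sound in both halves and have different outputs there. For each such leaf there is a $j$ for which the wires ending at the two ports numbered $j$ have different values. One of these values equals the indicator of bridge $j$. By (3), that port earns at most 2, a loss not counted above.

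The copy therefore falls short of $P$ by at least
$$L_0+L_1+(2^{H-2}-L_0-L_1)=2^{H-2}.$$
Summing over the copies completes the proof. ∎

### 3.4 Fractional solutions and branching

A *regular solution* of a copy is obtained as follows.

1. Choose a 0-run for the earlier half and a 1-run for the later half. Take the long rail of each wire with value 1 and the short rail of each wire with value 0.
2. Select one of the two runs, and take bridge $j$ exactly when that run outputs 0 at port $j$. We say that the solution *follows* the corresponding half.
3. Take filler $\nu_\tau$ in each gate and guard slot. Take the filler of each port unless $x=z=1$ there.

By (1) and (3), these fillers fit whichever bridges of other copies are chosen. Regular solutions of the $M$ copies can therefore be combined freely into feasible solutions.

All tests succeed in a regular solution. The half that it follows earns exactly its nominal total, and the other half loses at most 1 per port. The copy thus earns at least $P-2^{H+1}$.

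**Lemma 6.** *Suppose no block meets both halves. Let $J$ of the copies be frozen at given regular solutions, and call the others open. For any $D$-limited set of cuts, the DW relaxation with these cuts has a solution of value at least $MP-J2^{H+1}$. Each column that it uses is the restriction of a solution that is regular on every copy and equals the given solution on each frozen copy.*

*Proof.* A cut between blocks in different halves involves only bridges. From each such pattern, delete the prescriptions for frozen copies and complement the remaining values. This gives a $D$-limited set of patterns on the output bits of the open copies. Let $\mu^0$ and $\mu^1$ be the distributions provided by Lemma 3.

We define two random solutions $Y^0$ and $Y^1$, both equal to the given solutions on the frozen copies. On the open copies, $Y^0$ is regular, draws its 0-runs from $\mu^0$, uses arbitrary 1-runs, and follows the earlier half. Symmetrically, $Y^1$ draws its 1-runs from $\mu^1$ and follows the later half. Every block in the earlier half uses the restriction of $Y^0$ as its random column. Every block in the later half uses the restriction of $Y^1$.

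Blocks in the same half use restrictions of the same random solution, so all cuts and linking constraints between them hold. For a cut between the halves, either its pattern contradicts a frozen copy and both sides are zero, or Lemma 3 makes the two sides equal. The linking constraints between the halves hold for the same reason, since they correspond to patterns of size $1<D$.

Each bridge has the same probability under $Y^0$ and $Y^1$. The objective value is therefore the expected earnings of the earlier half under $Y^0$ plus those of the later half under $Y^1$. Each open copy contributes $P$, and each frozen copy contributes at least $P-2^{H+1}$. ∎

*Proof of Theorem 1.* By (4), we can choose $c$ so that $\varepsilon\le2^{H-3}/P$. Lemma 5 gives $\mathrm{OPT}\le MP$, so $\varepsilon\,\mathrm{OPT}\le M2^{H-3}$.

For part 1, Lemma 6 with $J=0$ and Lemma 5 show that the bound is at least
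$$MP\ge\mathrm{OPT}+M2^{H-2}\ge(1+2\varepsilon)\mathrm{OPT}.$$

For part 2, the linking constraints make the objective of any solution equal to the sum of the expected earnings of the two blocks. By Lemma 5 this is at most $MP$. The bound is thus exactly $MP$, with or without the cuts.

For part 3, suppose that the search tree has at most $2^{M/16}$ terminal nodes. We walk down from its root, starting with all copies open. We maintain that the branching decisions on our path hold in the solution of each frozen copy, and in every regular solution of each open copy. At a node that branches on item $i$, we proceed as follows.

- If the copy containing $i$ is frozen, take the branch that agrees with its solution.
- If the copy is open and all its regular solutions agree on $i$, take the branch with that value.
- Otherwise, move to a child that has at most half of the remaining terminal nodes below it. Freeze the copy at a regular solution that agrees with this branch.

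We arrive at a terminal node with $J\le M/16$ frozen copies. Apply Lemma 6 to the cuts at that node. All columns used agree with the branching decisions, so the node is feasible. Its bound is at least
$$MP-M2^{H-3}\ge\mathrm{OPT}+M2^{H-3}\ge(1+\varepsilon)\mathrm{OPT}.$$
Hence the tree does not reach accuracy $\varepsilon$. ∎

### 3.5 Consequences

Throughout this section we assume that no block meets both halves. The chronological decomposition with any prescribed number $\beta$ of constraints per block can be made to satisfy this. Prepend fewer than $\beta$ slots, each containing one item of profit zero, so that a block ends at the middle. The new items can be left unchosen in all the proofs.

**Corollary 1.** *For every sufficiently small $\varepsilon>0$ there are a TKP instance with $2^{O(1/\varepsilon)}$ items and a number*
$$D=2^{\Omega\left(1/(\varepsilon\log^4(1/\varepsilon))\right)}$$
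*such that every $D$-limited set of cuts leaves the DW bound above $(1+\varepsilon)\mathrm{OPT}$. Every search tree that reaches accuracy $\varepsilon$ either has more than $2^D$ terminal nodes, or has a node with at least $(4/3)^D$ cuts of size at least $D$.*

*Proof.* Take $t=1$, so that $G=\ell=\lceil\log_2 2k\rceil$ and $D=2^k$. Let $k$ be the largest integer with $c/(k\ell^4)\ge\varepsilon$, and let $M=16D$. Then $k=\Theta(1/(\varepsilon\log^4(1/\varepsilon)))$ and $n=2^{O(k\log k)}=2^{O(1/\varepsilon)}$. Parts 1 and 3 of Theorem 1 give the claims. ∎

The same instance defeats the separation procedure of Clausen et al., which in each round adds violated cuts with full patterns.

**Corollary 2.** *Decompose the instance of Corollary 1 into its two halves. Suppose that each round adds only cuts with full patterns that are violated by a basic solution of the current master problem. Then $2^{\Omega(D)}$ rounds pass before the bound changes.*

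*Proof.* The master problem has $m$ linking constraints, two convexity constraints, and the cuts added so far. A column whose full pattern has not yet been cut has coefficient zero in all these cuts. The positive columns of a basic solution are linearly independent, so at most $m+2$ of them are of this kind.

The pattern of every violated cut matches one of these columns. A round therefore adds at most $m+2$ cuts. By part 2 of Theorem 1, at least $(4/3)^D/(m+2)$ rounds are needed. This is $2^{\Omega(D)}$, since $m=2^{O(k\log k)}$ and $D=2^k$. ∎

**Corollary 3.** *For every fixed $\delta\in(0,1)$ there are arbitrarily large TKP instances, with $n$ items, on which all cuts of size at most $n^{1-\delta}$, together with any $\exp(n^{1-\delta})$ further cuts, leave the DW bound at least*
$$\big(1+(\log n)^{-O(1/\delta)}\big)\mathrm{OPT}.$$

*Proof.* Take $M=1$ and $t=k^A$ with $A=\lceil2/\delta\rceil$, and let $k$ grow. Then $\log D\ge Ak\log k$. Since $2^\ell<4k^{A+1}$, we also have $\log n\le(1+o(1))(A+1)k\log k$.

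Because $A/(A+1)>1-\delta/2$, it follows that $D\ge n^{1-\delta/2}$ for large $k$. The cuts in the statement are then $D$-limited. Finally,
$$\varepsilon=c/(kt^6\ell^7)\ge k^{-(6A+2)}$$
for large $k$, and $k\le\log_2n$. Part 1 of Theorem 1 completes the proof. ∎

For a chronological decomposition, the full patterns between consecutive blocks already give the bound $\mathrm{OPT}$ (Clausen et al., 2022, Theorem 1, Corollary 2 and Lemma 5). With at most $n$ blocks, these are fewer than $n2^n$ cuts. The exponent $1-\delta$ in Corollary 3 therefore cannot be replaced by any constant larger than 1.

## 4 Conclusion

We have studied how far the exactness theorem for consistency cuts is from an efficient approximate version. For TKP instances whose decomposition separates the two halves of the horizon, we obtained three results. 1) A relative gap of $\varepsilon$ can require patterns of size $2^{\varepsilon^{-1+o(1)}}$, and doubly exponentially many cuts and separation rounds. 2) Branching on the original variables does not remove the doubly exponential cost. 3) Even $\exp(n^{1-\delta})$ cuts can leave a gap of $1/\mathrm{polylog}(n)$.

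These are worst-case statements. They show that the small number of rounds observed by Clausen et al. depends on features of the benchmark instances beyond their chain structure.

Two directions seem natural. We have not proved a matching upper bound in terms of $\varepsilon$, and the factor $\log^4(1/\varepsilon)$ may be an artifact of the circuits. The construction also relies on exponentially large weights, which let a port detect one bridge among many. It would be interesting to know how much of the lower bound survives when the weights are polynomially bounded.
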